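# The Price of the Revelation Principle When Samples Are Strategically Transformed

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent draws $T$ samples and turns each into one of at most $d$ signals along a finite partial order, using the same randomized rule in every round. A principal sees the signals and accepts or rejects him. Zhang, Cheng and Conitzer (2019) state a revelation principle for this model: the principal can obtain the same acceptance probabilities while asking for the samples unchanged. This statement fails when one policy must serve all distributions, and we determine the cost of restoring it approximately.

For any fixed additive error, $O(T^{5/2}\log^2 d)$ samples suffice, with a policy that stays truthful even if the agent sees all his samples before reporting. For all large $T$ and all $d\ge2$, such policies need $\Omega(T^{5/2}\log^2 d)$ samples in the worst case. The exponent $5/2$ already appears when the agent can only withhold samples. For $d\le 2^T$, weakening the truthfulness requirement saves at most a factor $O(\log T)$ in the worst case.

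## 1 Introduction

An expert who chooses which evidence to show may be misleading us. He may also be saving us work, since he knows what to look for. The revelation principle suggests that we lose nothing by asking for all the evidence and making the selection on his behalf. But the right selection depends on his distribution, which he knows and we would have to learn.

**Example.** A consultant studies $n$ yes-or-no questions. Each day he runs an experiment on a random question, and either publishes the outcome or withholds it. For an able consultant, each question has an answer that comes up with probability $1/2+\gamma$, and he knows which answer it is. A charlatan's experiments are close to fair coin flips.

A client hires the consultant if, over $T$ days, he publishes at least a $(1+\gamma)/2$ fraction of his outcomes and never contradicts himself. When $\gamma$ is a large multiple of $T^{-1/2}$, the able consultant passes by publishing only the favored answers. A charlatan with a fixed publication rule can meet the quota only by sometimes publishing both answers. This creates about $\gamma T^2/n$ contradictions, so the test works for $n$ as large as $T^{3/2}$.

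Now suppose the client asks for every outcome and promises to do the selecting herself. Finding the favored answers takes about $n/\gamma^2\approx T^{5/2}$ days. Could a cleverer client avoid this cost? Could another test be even more expensive to make truthful?

We show that the answer to both questions is essentially no. Our model is that of Zhang, Cheng and Conitzer [15]. Consider a finite partial order in which each sample has at most $d$ possible signals, and a $T$-sample policy facing a non-adaptive agent.

- For any fixed error, $O(T^{5/2}\log^2 d)$ samples suffice to reproduce the acceptance probability of every type by an ex post truthful policy (Theorem 2).
- For large $T$ and every $d\ge2$, this bound is optimal in the worst case up to a constant factor (Theorem 3).
- If also $d\le2^T$, then $\Omega(T^{5/2}\log^2 d/\log T)$ samples can be necessary even when the agent is simply forced to be honest (Theorem 4).

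### 1.1 Related Work

The non-adaptive part of Proposition 3 in [15] asserts that every policy has a truthful counterpart with the same number of samples and the same acceptance probability for every distribution. Its proof builds the counterpart from the best strategy of a given distribution, so the counterpart depends on that distribution. We study the statement with a single counterpart. The sample bounds in [15] concern explicit policies, and we do not dispute them. Revelation principles under partial verification go back to Green and Laffont [10]. Feng and Hartline [9] study a related revelation gap in auctions, where the agents know a prior that the designer does not.

The closest quantitative work compares adaptive and oblivious statistical adversaries [5, 6]. Blanc and Valiant [6] show that subsampling from $O(T^4\log^2 d/\epsilon^4)$ points makes the two equivalent up to error $\epsilon$. Their model includes our partially ordered setting, and also allows corruption budgets, which our upper bound does not cover. They show that subsampling must depend on $d$, and point to a $\tilde\Omega(T^{4/3})$ separation due to Canonne et al. [8]. They also ask whether a polynomial increase is necessary for an adversary who only deletes points. For adversaries without budgets, we determine the dependence on both $T$ and $d$, with deletion as a worst case for $d=2$. We know of no earlier superquadratic lower bound in either model.

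Theorem 1 can also be read as a subsampling theorem for dense constraint satisfaction problems of arity $T$, in the tradition of Alon et al. [2]. Describing an optimal solution by its values on a few random variables is the exhaustive sampling idea of [3]. We combine it with the envelope theorem [13], empirical variance penalties [12], and information-theoretic chaining [4].

Our hard policies enforce consistency through collisions, as in birthday repetition [1]. The moment-matching step in Theorem 4 is the standard argument for estimating an $\ell_1$ norm [7, 11, 14]. What is new there is a $T$-sample policy that certifies this norm.

## 2 Preliminaries

There is a finite sample space $S$, a finite signal space $\Sigma$, and a relation $E\subseteq S\times\Sigma$. The *options* of a sample $s$ are the signals $\sigma$ with $(s,\sigma)\in E$. Each sample has between $1$ and $d$ options, where $d\ge2$. We put $\ell=\lceil\ln(2d)\rceil$.

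An agent's *type* is a distribution $x\in\Delta(S)$. A *strategy* $R$ assigns to each sample a distribution over its options. We write $xR$ for the resulting signal distribution, and $x\to y$ if $y=xR$ for some $R$.

A *policy* on $M$ samples is a function $F:\Sigma^M\to[0,1]$ giving the probability of acceptance. Let $P_F(y)$ be its expectation on $M$ independent draws from $y$.

**Definition 1** (Value). Fix a policy $f$ on $T$ samples. The value of a type $x$ is
$$V(x)=\max_{y:\,x\to y}P_f(y).$$

This is the non-adaptive acceptance probability $p_{\mathrm{non}}(f,x,T)$ of [15]. Averaging $f$ over permutations of its arguments does not change $V$, so we assume that $f$ is symmetric. A coupling gives $|V(x)-V(x')|\le T\,d_{\mathrm{TV}}(x,x')$.

In the *partially ordered case*, $S=\Sigma$ and $E$ is reflexive, transitive and antisymmetric. In particular, each sample counts as one of its own options. *Withholding* is the special case in which each sample can only be kept or replaced by a blank $\bot$.

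**Definition 2** (Truthfulness). In the partially ordered case, a policy $F$ is

- *truthful* if $P_F(x)\ge P_F(y)$ whenever $x\to y$;
- *ex post truthful* if $F(s_1,\dots,s_M)\ge F(\sigma_1,\dots,\sigma_M)$ whenever $(s_i,\sigma_i)\in E$ for all $i$.

The second condition implies the first. It makes honesty optimal for the adaptive agents of [15], and even for a *batch* agent, who sees all his samples before choosing any signal.

## 3 Basic Structural Results

We first explain why some error must be allowed. All proofs are in the appendix.

**Proposition 1** (No Exact Revelation). *There is a withholding instance with $|S|=2$ and a policy $f$ on two samples such that no policy $F$, on any finite number of samples, satisfies $P_F(x)=V(x)$ for all $x$.*

To approximate $V$, we study how much one more sample is worth to the agent. The rest of this section applies to an arbitrary relation $E$.

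**Definition 3** (Marginal Values). For $y\in\Delta(\Sigma)$ and independent $Z_2,\dots,Z_T\sim y$, let
$$G_y(\sigma)=T\big(\mathbb E f(\sigma,Z_2,\dots,Z_T)-P_f(y)\big),\qquad h_y(s)=\max_{\sigma:(s,\sigma)\in E}G_y(\sigma).$$

**Proposition 2** (First-Order Conditions). *Let $R$ be optimal for $x$, and let $y=xR$.*

*(i) If $x(s)>0$ and $R$ sends $s$ to $\sigma$ with positive probability, then $G_y(\sigma)=h_y(s)$.*

*(ii) Let $z\in\mathbb R^S$ sum to zero and vanish outside the support of $x$. If $u\mapsto V(x+uz)$ is differentiable at $0$, its derivative there is $\sum_s z(s)h_y(s)$.*

Marginal values can be estimated from signals. A *panel* is a list $W$ of $2T-1$ signals. With $I$ ranging over subsets of its positions, define
$$X(\sigma,W)=T\Big(\operatorname*{avg}_{|I|=T-1}f(\sigma,W_I)-\operatorname*{avg}_{|I|=T}f(W_I)\Big).$$

**Proposition 3** (Variance of a Panel). *Let $W$ consist of independent draws from $y$. For every $\sigma$, we have $|X(\sigma,W)|\le T$ and $\mathbb E X(\sigma,W)=G_y(\sigma)$. If $\sigma$ is a further independent draw from $y$, then $\mathbb E X(\sigma,W)^2\le T$.*

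Signals that the agent uses therefore have variance at most $T$ on average, while unused signals may have variance of order $T^2$. By Proposition 2, the maximum defining $h_y$ is attained at a signal that he uses. We can thus afford to underestimate the noisy signals, and this is where the exponent $5/2$ comes from.

**Proposition 4** (Recovering Marginal Values). *For each integer $m\ge1$ there is a rule, depending only on $f$ and $E$, that turns $\ell4^m$ panels into a function $\hat h_m:S\to\mathbb R$ with the following property. If $R$ is optimal for $x$ and the panels are drawn independently from $y=xR$, then*
$$\Big(\mathbb E\sum_s x(s)\big(\hat h_m(s)-h_y(s)\big)^2\Big)^{1/2}\le e_m:=10\big(T4^{-m}+m\sqrt T\,2^{-m}\big).$$

## 4 Learning the Value in the General Case

The function $h_y$ has root mean square at most $\sqrt T$. Proposition 4 recovers it to that order of accuracy from about $\ell\sqrt T$ panels. The choices made in these panels carry $O(T^{3/2}\ell^2)$ bits. On $M$ samples, we should therefore expect overfitting of order $\sqrt T\cdot\sqrt{T^{3/2}\ell^2/M}$. The next theorem confirms this.

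**Theorem 1** (Value of the Empirical Distribution). *There is an absolute constant $C$ with the following property. For any $E$ with at most $d$ options per sample, any $f$, and any $x$, let $\hat x_M$ be the empirical distribution of $M\ge4T\ell^2$ samples from $x$. Then*
$$\mathbb E\,|V(\hat x_M)-V(x)|\le\frac{C\ell}{\sqrt M}\Big(T^{5/4}+T\ln^2\frac{M}{\ell^2}\Big).$$
*In particular, for $\epsilon\in(0,1)$, this error is at most $\epsilon$ whenever*
$$M\ge C\,T^{5/2}\ell^2\,\epsilon^{-2}\ln^4(2/\epsilon).\tag{1}$$

One consequence is that subsampling removes the advantage of seeing the samples in advance.

**Corollary 1** (Batch Agents). *Suppose $M$ satisfies (1). Let the principal apply $f$ to $T$ of the $M$ signals, chosen uniformly without replacement. Then the best acceptance probability of a batch agent of type $x$ lies in $[V(x),V(x)+2\epsilon]$.*

## 5 When Policies Must Be Truthful

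We now turn to the partially ordered case. The principal can accept with probability equal to the value of the empirical distribution that she receives.

**Theorem 2** (Approximate Revelation Principle). *Consider a finite partial order with at most $d$ options per sample, a policy $f$ on $T$ samples, and $M$ satisfying (1). There is an ex post truthful policy $F$ on $M$ samples such that $|P_F(x)-V(x)|\le\epsilon$ for every $x$.*

Our lower bounds hold even if the principal only wants to preserve the clear verdicts of $f$.

**Definition 4** (Agreement). Call a type *good* if $V(x)\ge0.9$ and *bad* if $V(x)\le0.1$. A policy $F$ *agrees with* $f$ if $P_F(x)\ge2/3$ for all good $x$ and $P_F(x)\le1/3$ for all bad $x$.

**Theorem 3** (Matching Lower Bound). *There are absolute constants $c>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $d\ge2$. There are a partial order with at most $d$ options per sample and a policy $f$ on $T$ samples such that every ex post truthful policy agreeing with $f$ uses at least $c\,T^{5/2}\log^2 d$ samples. For $d=2$, the instance is a withholding instance.*

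The same bound holds for every policy $F$, truthful or not, that separates these good and bad types when they are batch agents. Indeed, a batch agent is accepted with probability $P_{\bar F}(x)$, where $\bar F$ maximizes $F$ over the reports available from its input. By transitivity, $\bar F$ is ex post truthful. So Corollary 1 is also optimal in $T$ and $d$, among all policies.

Ordinary truthfulness is a weaker requirement, but it helps very little in the worst case.

**Theorem 4** (Lower Bound without Incentive Constraints). *There are absolute constants $c>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $2\le d\le2^T$. There are a partial order with at most $d$ options per sample and a policy $f$ on $T$ samples such that every policy agreeing with $f$ uses at least $c\,T^{5/2}\log^2 d/\log T$ samples. For $d=2$, the instance is a withholding instance.*

Both theorems use the following construction. Put
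$$B=\lfloor T^{3/2}\rfloor,\qquad \gamma=2000/\sqrt T.$$
There are $n$ coins. For $\beta\in[-1,1]^n$, write $|\beta|=\frac1n\sum_j|\beta_j|$. The type $x_\beta$ draws the *coin sample* $(j,\omega)\in[n]\times\{\pm1\}$ with probability $(1+\omega\beta_j)/(4n)$. With the remaining probability $1/2$, it draws an *auxiliary sample*, whose law does not depend on $\beta$.

**The withholding instance** ($d=2$). Here $n=B$, and the auxiliary sample is $\bot$. A coin sample may be kept, in which case we call it a *claim*, or replaced by $\bot$. The claims $(j,1)$ and $(j,-1)$ *conflict*.

**The matrix instance** ($d\ge3$). Let $k=\lfloor\log_2(d-1)\rfloor$ and $n=Bk^2$. The coins form $B$ matrices of size $k\times k$, and coin $j=(b,p,q)$ sits in row $p$ and column $q$ of matrix $b$.

- A coin sample $((b,p,q),\omega)$ may become $\bot$, or a *claim* $(b,p,w)$ with $w\in\{\pm1\}^k$ and $w_q=\omega$.
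- An auxiliary sample is a uniform pair $(b,A)$ with $b\in[B]$ and $A\subseteq[k]$. It may become an *answer* $(b,A,v)$ with $v\in\{\pm1\}^k$.
- A claim $(b,p,w)$ and an answer $(b,A,v)$ *conflict* if $\prod_{q\in A}w_q\ne v_p$.

The space $S$ consists of all these samples and signals. Adding self-loops gives a partial order with at most $2^k+1\le d$ options per element. In this instance, untransformed coin and auxiliary samples are *forbidden* signals.

In both instances, each $\theta\in\{\pm1\}^n$ defines a strategy $R_\theta$. It turns $(j,\omega)$ into a claim if $\omega=\theta_j$, and into $\bot$ otherwise. In the matrix instance, it claims the relevant row of $\theta$ and answers with the true row parities of $\theta$. It never produces a conflict.

For a threshold $\tau$, the policy $f_\tau$ accepts when its $T$ signals contain no forbidden signal, no conflicting pair, and at least $T(1+\tau)/4$ claims.

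**Proposition 5** (Certifying the Average Bias). *Let $T\ge2$, and consider $f_\tau$ in either instance.*

*(i) If $|\beta|\ge\tau+\gamma$ and $\theta_j\beta_j\ge0$ for all $j$, then $P_{f_\tau}(x_\beta R_\theta)\ge0.9$. Hence both $x_\beta$ and $x_\beta R_\theta$ are good types.*

*(ii) If $|\beta|\le\tau-\gamma$, then $x_\beta$ is a bad type.*

Thus $T$ strategically transformed samples certify the average bias of $n=\Theta(T^{3/2}\log^2 d)$ coins to accuracy $\gamma$. We show that doing so truthfully takes about $n/\gamma^2$ samples.

## 6 Future research

For ordinary truthfulness, a factor $\log T$ separates Theorems 2 and 4, and Theorem 4 does not cover $d>2^T$. Our lower bounds concern constant error, so the exact dependence on $\epsilon$ is not settled here. The policy of Theorem 2 optimizes over strategies, and we make no claim about its running time. Finally, a budget on transformations would add a multiplier to Proposition 2, and it may change the exponent.

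## A Omitted Proofs From Section 3

*Proof of Proposition 1.* Let $S=\{1,\bot\}$, and accept when the two signals differ. A type with $x(1)=q$ has value $\max_{0\le q'\le q}2q'(1-q')$. This function is constant on $[1/2,1]$ but not on $[0,1]$. Every $P_F$ is a polynomial in $q$, so it cannot equal $V$. ∎

*Proof of Proposition 2.* Since $f$ is symmetric, the derivative of $P_f$ at $y$ in a direction $w$ with zero sum is $\sum_\sigma w(\sigma)G_y(\sigma)$.

For (i), the agent can move a little mass from $\sigma$ to any other option $\sigma'$ of $s$. Optimality gives $G_y(\sigma')\le G_y(\sigma)$.

For (ii), the function $V(x+uz)-P_f((x+uz)R)$ is nonnegative near $u=0$ and vanishes there. The two terms therefore have the same derivative. By (i), the derivative of the second term is $\sum_s z(s)h_y(s)$. ∎

*Proof of Proposition 3.* The range and the mean follow from the definition. For the second moment, fix signals $Z_1,\dots,Z_{2T}$. Let $I$ be a uniform $T$-subset of $[2T]$, and let $\chi_i$ be $1$ if $i\in I$ and $-1$ otherwise. Then
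$$X(Z_i,Z_{-i})=2T\,\mathbb E_I\big[(f(Z_I)-\tfrac12)\chi_i\big].$$
The Gram matrix of the $\chi_i$ has diagonal entries $1$ and off-diagonal entries $-1/(2T-1)$, so its operator norm is at most $2$. Hence
$$\sum_iX(Z_i,Z_{-i})^2\le4T^2\cdot2\cdot\mathbb E_I\big(f(Z_I)-\tfrac12\big)^2\le2T^2.$$
When the $Z_i$ are independent draws from $y$, the $2T$ summands have equal expectations. ∎

*Proof of Proposition 4.* Put $K=\ell4^m$. Let $\bar X(\sigma)$ and $v(\sigma)$ be the averages of $X(\sigma,W)$ and $X(\sigma,W)^2$ over the $K$ panels. For $1\le j\le m$, set $\eta_j=1/(2^jT)$ and
$$L_j(\sigma)=\bar X(\sigma)-\eta_jv(\sigma)-\frac{\ell+3j}{K\eta_j}.$$
Define $\hat h_m(s)$ as the maximum of $L_j(\sigma)$ over all $j$ and all options $\sigma$ of $s$.

*Overestimation.* For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Since $|\eta_jX|\le1/2$, every $\sigma$ satisfies
$$\mathbb E\exp\big(K\eta_j(\bar X(\sigma)-\eta_jv(\sigma))\big)\le(1+\eta_jG_y(\sigma))^K\le e^{K\eta_jG_y(\sigma)}.$$
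By Markov's inequality, $\Pr[L_j(\sigma)-G_y(\sigma)>u]\le e^{-\ell-3j-K\eta_ju}$. Integrate this tail and sum over $j$ and the options of $s$. For every $s$, we get
$$\mathbb E\big(\hat h_m(s)-h_y(s)\big)_+^2\le2de^{-\ell}\,\frac{T^2}{K^2}\sum_{j\ge1}(4e^{-3})^j\le\frac{T^2}{K^2}.$$

*Underestimation.* Draw $s\sim x$ and then $\sigma$ according to $R$, independently of the panels. Then $\sigma\sim y$, and $h_y(s)=G_y(\sigma)$ by Proposition 2.

Write $v=v(\sigma)$, and take the least $j\ge1$ with $2^j\ge2^m\sqrt v/T$. Since $v\le T^2$, we have $j\le m$. The first penalty satisfies $\eta_jv\le2^{-m}\sqrt v$. The second is at most $4j\,2^jT4^{-m}$. This equals $8T4^{-m}$ if $j=1$, and is at most $8m2^{-m}\sqrt v$ if $j>1$. Therefore
$$\big(h_y(s)-\hat h_m(s)\big)_+\le|G_y(\sigma)-\bar X(\sigma)|+8T4^{-m}+9m2^{-m}\sqrt v.$$
Proposition 3 gives $\mathbb Ev\le T$ and $\mathbb E(G_y(\sigma)-\bar X(\sigma))^2\le T/K$. Adding the $L^2$ bounds for overestimation and underestimation gives at most $e_m$. ∎

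## B Omitted Proofs From Section 4

We first compare a list of samples with a random half of it.

**Lemma 1** (Halving). *Let $N\ge4T\ell^2$ be even, and fix $s_1,\dots,s_N\in S$. Let $\xi$ be uniform among the vectors in $\{\pm1\}^N$ with zero sum. Put $x_t=\frac1N\sum_i(1+t\xi_i)\delta_{s_i}$, where $\delta_s$ is the point mass at $s$. Then*
$$\mathbb E|V(x_1)-V(x_0)|=O\Big(\frac{\ell}{\sqrt N}\Big(T^{5/4}+T\ln^2\frac N{\ell^2}\Big)\Big).$$

*Proof.* For $D:S\to\mathbb R$, write
$$\langle\xi,D\rangle=\frac1N\sum_i\xi_iD(s_i),\qquad\|D\|^2=\frac1N\sum_iD(s_i)^2.$$
The finitely many functions $t\mapsto V(x_t)$, one for each $\xi$, are Lipschitz. Fix $t\in(0,1)$ at which they are all differentiable; almost every $t$ qualifies. For each $\xi$, choose an optimal strategy $R$ for $x_t$, and put $h=h_{x_tR}$. By Proposition 2,
$$\tfrac{d}{dt}V(x_t)=\langle\xi,h\rangle.$$

*Step 1: panels reveal little about $\xi$.* Number the options of each sample by distinct elements of $[d]$. Given $\xi$, generate independent pairs $(i,a)$ by drawing $i$ with probability $(1+t\xi_i)/N$ and then drawing an option $a$ of $s_i$ according to $R$. The corresponding signals are independent draws from $x_tR$. Group them into panels, and compute $\hat h_m$ from the first $\ell4^m$ panels.

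We claim that if $D$ is a function of the first $\ell4^m$ panels alone, then
$$\mathbb E|\langle\xi,D\rangle|\le2^{m+1}\ell\sqrt{2T/N}\;\big(\mathbb E\|D\|^2\big)^{1/2}.\tag{2}$$

To see this, generate $\xi$ by pairing the indices at random and giving each pair opposite random signs. This shows that $\mathbb E\exp(\sum_i\xi_iu_i)\le\exp(\sum_iu_i^2)$ for every fixed $u\in\mathbb R^N$. For $\lambda>0$, let
$$\Phi=\lambda N|\langle\xi,D\rangle|-\lambda^2N\|D\|^2.$$
If the pairs were uniform on $[N]\times[d]$ and independent of $\xi$, we would have $\mathbb Ee^\Phi\le2$.

Under the actual law, each pair has conditional density at most $2d\le e^\ell$ with respect to the uniform law. Only $r=(2T-1)\ell4^m$ pairs enter $D$, so $\mathbb Ee^\Phi\le2e^{r\ell}$. Jensen's inequality gives $\mathbb E\Phi\le r\ell+1\le2T\ell^24^m$. Optimizing over $\lambda$ proves (2).

*Step 2: chaining.* Propositions 2 and 3 give $\sum_sx_t(s)h(s)^2\le T$. Each index has weight at least $(1-t)/N$ in $x_t$. Together with Proposition 4, this yields
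$$\|h\|^2\le\frac T{1-t},\qquad\mathbb E\|\hat h_m-h\|^2\le\frac{e_m^2}{1-t}.$$

Let $m_0$ be the least positive integer with $2^{m_0}\ge T^{1/4}$, and let $m_1$ be the least integer with $4^{m_1}\ge N/\ell^2$. Then $m_1\ge m_0$ and $e_{m_0}=O(\sqrt T)$. Decompose
$$h=\hat h_{m_0}+\sum_{m=m_0+1}^{m_1}(\hat h_m-\hat h_{m-1})+(h-\hat h_{m_1}).$$
Apply Cauchy–Schwarz to the last term and (2) to the others:
$$\begin{aligned}\sqrt{1-t}\;\mathbb E|\langle\xi,h\rangle|&\le O\big(\ell\sqrt{T/N}\big)\Big(2^{m_0}\sqrt T+\sum_{m=m_0}^{m_1}\big(T2^{-m}+m\sqrt T\big)\Big)+e_{m_1}\\&=O\big(\ell/\sqrt N\big)\big(T^{5/4}+Tm_1^2\big).\end{aligned}$$
Integrating over $t$, with $\int_0^1(1-t)^{-1/2}dt=2$, proves the lemma. ∎

*Proof of Theorem 1.* Take an infinite sequence of samples from $x$, and let $\hat x_N$ be the empirical distribution of the first $N$. By exchangeability, Lemma 1 bounds $\mathbb E|V(\hat x_{N/2})-V(\hat x_N)|$. Since $V$ is continuous, $V(\hat x_N)\to V(x)$ almost surely. Summing over $N=2M,4M,\dots$ gives the first bound.

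If $M=QT^{5/2}\ell^2$ with $Q\ge4$, that bound is $O(\ln^2Q/\sqrt Q)$, because $\ln^2T=O(T^{1/4})$. This gives (1) after enlarging $C$. ∎

*Proof of Corollary 1.* The agent obtains $V(x)$ by using an optimal non-adaptive strategy. Conversely, the empirical distribution $\hat y$ of any batch report satisfies $\hat x_M\to\hat y$. Sampling $T$ positions with and without replacement differs by at most $T^2/M\le\epsilon$ in total variation. So the report is accepted with probability at most $P_f(\hat y)+\epsilon\le V(\hat x_M)+\epsilon$. Now apply Theorem 1. ∎

## C Omitted Proofs From Section 5

*Proof of Theorem 2.* Let $F$ be $V$ evaluated at the empirical distribution of the report. If a report with empirical distribution $\hat y$ is obtained from samples with empirical distribution $\hat x$, then $\hat x\to\hat y$. By transitivity, everything that $\hat y$ can report can also be reported by $\hat x$. Hence $V(\hat y)\le V(\hat x)$, and $F$ is ex post truthful. Theorem 1 gives the error bound. ∎

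*Proof of Proposition 5.* For (i), there are no conflicts or forbidden signals, and each signal is a claim with probability $(1+|\beta|)/4$. The expected number of claims exceeds the threshold by at least $500\sqrt T$, and its variance is at most $T/4$. Chebyshev's inequality applies. The type $x_\beta R_\theta$ obtains the same acceptance probability by reporting honestly.

For (ii), let $x_\beta\to y$. We may assume that $y$ has no forbidden signals, since replacing one by another option cannot reduce acceptance. Let $\pi$ be the probability that two independent draws from $y$ conflict. We first show that
$$y(\text{claims})\le\frac{1+|\beta|}4+4B\pi.\tag{3}$$

In the withholding instance, let $y_j^\pm=y(j,\pm1)$ and $a_j=(1+|\beta_j|)/(4n)$. Both $y_j^\pm$ are at most $a_j$. So the excess $(y_j^++y_j^--a_j)_+$ is at most the smaller of the two. If the excess is positive, the larger is at least $1/(8n)$. The excess is therefore at most $8n\,y_j^+y_j^-$. Since $\pi=2\sum_jy_j^+y_j^-$ and $n=B$, summing over $j$ gives (3).

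In the matrix instance, fix $b$ and $p$. Draw $(b,A,v)$ from $y$, conditioned on being an answer for matrix $b$. Then $A$ is uniform. Put
$$\mathrm{err}(w)=\Pr\Big[\prod_{q\in A}w_q\ne v_p\Big].$$
Distinct vectors $w,w'$ have different parities on half of all sets $A$, so $\mathrm{err}(w)+\mathrm{err}(w')\ge1/2$. Let row $(b,p)$ of $\theta$ be a minimizer of $\mathrm{err}$. Every other $w$ has $\mathrm{err}(w)\ge1/4$.

Claims that equal the corresponding row of $\theta$ can come only from samples $(j,\theta_j)$. Their total mass is at most $(1+|\beta|)/4$. Every other claim conflicts with answers of total mass at least $1/(8B)$. Counting both orders of a conflicting pair, these other claims have total mass at most $4B\pi$. This proves (3).

Now let $Y$ count the conflicting pairs among the $T$ signals, and put $\mu=\mathbb EY=\binom T2\pi$. In both instances, any signal conflicts with a set of $y$-mass at most $1/(2B)$. Since $B\ge T$,
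$$\operatorname{Var}Y\le\mu+T(T-1)(T-2)\frac{\pi}{2B}\le2\mu.$$
If $\mu\ge20$, then $\Pr[Y=0]\le2/\mu\le0.1$.

Otherwise $\pi\le80/T^2$, so $4B\pi\le320/\sqrt T$. By (3), the expected number of claims is then at least $180\sqrt T$ below the threshold. Chebyshev's inequality again bounds the acceptance probability by $0.1$. ∎

For Theorem 3, we show that the more frequent side of a nearly fair coin can imitate the favored side of a biased one. A few strongly biased coins take care of the far upper tail.

**Lemma 2** (Poisson Domination). *Let $0<\delta\le1/100$ and $0<\lambda\le10^{-3}/\delta^2$. Let $\beta$ be $0$ with probability $39/40$, and each of $\pm((1+\delta)^{10}-1)$ with probability $1/80$. Given $\beta$, let $N_\pm\sim\mathrm{Poi}(\lambda(1\pm\beta))$ be independent. Then $\max(N_+,N_-)$ stochastically dominates $\mathrm{Poi}(\lambda(1+\delta))$.*

*Proof.* Let $p_i$ be the mass function of $\mathrm{Poi}(\lambda(1+\delta)^i)$. Fix $t$, let $u_i$ be the mass of $p_i$ on $[t,\infty)$, and put $v_i=1-u_i$. It suffices to show that
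$$\tfrac{39}{40}(1-v_0^2)+\tfrac1{40}u_{10}\ge u_1,\tag{4}$$
since the left side is a lower bound on $\Pr[\max(N_+,N_-)\ge t]$.

Suppose $v_0\ge1/4$. Then $1-v_0^2\ge1.25u_0$, so the left side of (4) is at least $1.2u_0+0.025u_{10}$. We have $p_1=\kappa\,p_0^{0.9}p_{10}^{0.1}$, where
$$\ln\kappa=\tfrac{\lambda}{10}\big((1+\delta)^{10}-1-10\delta\big)\le5\lambda\delta^2.$$
Thus $\kappa\le1.01$. The weighted AM–GM inequality gives
$$p_1=\kappa\,(1.2p_0)^{0.9}(1.2^{-9}p_{10})^{0.1}\le1.1p_0+0.02p_{10}.$$
Summing over $[t,\infty)$ proves (4).

Suppose instead that $v_0<1/4$. We compute
$$\sum p_0^3/p_1^2=\exp\big(\lambda((1+\delta)^{-2}-1+2\delta)\big)\le e^{3\lambda\delta^2}\le4.$$
Hölder's inequality gives $v_0^3\le4v_1^2$, and hence $v_0^2\le v_1$. So $1-v_0^2\ge u_1$. Since also $u_{10}\ge u_1$, (4) follows. ∎

In the remaining proofs, $o(1)$ refers to $T\to\infty$ and is uniform in $d$. Recall that $n=\Theta(T^{3/2}\log^2d)$.

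*Proof of Theorem 3.* Use $f_\tau$ with $\tau=4\gamma$. Put $\delta=10\gamma$ and $\lambda=\lfloor10^{-3}/\delta^2\rfloor=\Theta(T)$. Suppose an ex post truthful policy $F$ agrees with $f_\tau$ and uses at most $4n\lambda$ samples. By ignoring extra samples, we may assume that it uses exactly $M=4n\lambda$.

Draw the $\beta_j$ independently as in Lemma 2. Since $(1+\delta)^{10}-1\le11\delta$, we have $\mathbb E|\beta_j|\le2.75\gamma$. By Chebyshev's inequality and Proposition 5, $x_\beta$ is bad with probability $1-o(1)$. On the other hand, $y_\theta=x_{5\gamma\theta}R_\theta$ is good for every $\theta\in\{\pm1\}^n$.

We will couple $M$ samples from $x_\beta$ with $M$ samples from $y_\theta$, for a uniform $\theta$. With probability $1-o(1)$, the first sequence will be transformable into the second.

*The target sequence.* Samples from $y_\theta$ can be generated as follows. Each position is a coin position with probability $1/2$. Every other position receives an auxiliary sample, transformed by $R_\theta$. Each coin position independently receives a label, which is $j$ with probability $(1+5\gamma)/(2n)$ for each $j\in[n]$, and $\bot$ otherwise. Label $j$ is displayed as the claim $R_\theta(j,\theta_j)$. The labels are independent of $\theta$.

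Use the same coin positions and auxiliary samples in both sequences, and condition on them. Since $\gamma\sqrt{n\lambda}=\Theta(\sqrt n)$, the number of coin positions is within $\gamma n\lambda$ of $2n\lambda$ with probability $1-o(1)$. The estimates below hold uniformly on this event.

*Coupling the counts.* Let $N_{j,\omega}$ count $(j,\omega)$ in the first sequence, and put $N_j^*=\max_\omega N_{j,\omega}$. Let $L_j$ count label $j$ in the second sequence.

Compare the coin samples with the first $\mathrm{Poi}(2n\lambda(1-\gamma))$ terms of the same i.i.d. stream. With probability $1-o(1)$, all the $N_{j,\omega}$ are at least the resulting counts. Given $\beta$, these counts are independent Poisson variables with means $\lambda(1-\gamma)(1+\omega\beta_j)$.

Likewise, compare the labels with the first $\mathrm{Poi}(2n\lambda(1+\gamma))$ terms of their stream. With probability $1-o(1)$, all the $L_j$ are at most independent Poisson variables with mean
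$$\lambda(1+\gamma)(1+5\gamma)\le\lambda(1-\gamma)(1+\delta).$$

Apply Lemma 2 to each coin, with $\lambda(1-\gamma)$ in place of $\lambda$, and glue the three couplings. We obtain a coupling of the vectors $N^*$ and $L$ in which $L\le N^*$ coordinatewise with probability $1-o(1)$.

*Coupling the sequences.* Given the first sequence, draw $L$ from this coupling using only $N^*$. Let $\theta_j$ be the more frequent side of coin $j$, breaking ties at random. After averaging over $\beta$, swapping the sides of any coin preserves the law of the first sequence. So $\theta$ is uniform and independent of $(N^*,L)$.

If $L\le N^*$, give label $j$ to a uniform set of $L_j$ positions showing $(j,\theta_j)$, and give $\bot$ to the remaining coin positions. Otherwise, arrange labels with counts $L$ uniformly at random. The construction is symmetric under permutations of the coin positions. Given $(\theta,L)$, the arrangement is therefore uniform, so the labels have the required law and are independent of $\theta$.

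Whenever $L\le N^*$, every entry of the second sequence is an option of the corresponding entry of the first. Ex post truthfulness now gives
$$2/3\le\mathbb E_\theta P_F(y_\theta)\le\mathbb E_\beta P_F(x_\beta)+o(1)\le1/3+o(1).$$
This is impossible for large $T$. Hence more than $4n\lambda=\Omega(T^{5/2}\log^2d)$ samples are needed. ∎

*Proof of Theorem 4.* We use the following fact, which is [7, Lemma 1] combined with Bernstein's bound on polynomial approximation of $|t|$. There is $c_0>0$ such that, for every even $r\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $r$ moments and with
$$\mathbb E_{\nu_1}|t|-\mathbb E_{\nu_0}|t|\ge c_0/r.$$

Take $r=2\lceil\log_2n\rceil$ and $\alpha=4\gamma r/c_0$. Since $d\le2^T$, we have $r=O(\log T)$, so $\alpha\le1$ for large $T$. Under hypothesis $i\in\{0,1\}$, let $\beta_j=\alpha t_j$, with the $t_j$ drawn independently from $\nu_i$.

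The two expectations of $|\beta|$ differ by at least $4\gamma$. Let $\tau$ be their midpoint, and use $f_\tau$. The variance of $|\beta|$ is at most $\alpha^2/n=o(\gamma^2)$. By Proposition 5, with probability $1-o(1)$, the type $x_\beta$ is bad under hypothesis $0$ and good under hypothesis $1$.

Put $\lambda=r/(8e\alpha^2)=\Omega(T/\log T)$. Suppose we observe counts $N_{j,\pm}\sim\mathrm{Poi}(\lambda(1\pm\beta_j))$, independent given $\beta$. For one coin with bias $u$, the likelihood ratio against a fair coin is $\Lambda_u=(1+u)^{N_+}(1-u)^{N_-}$. Under the fair coin, $\mathbb E[\Lambda_u\Lambda_{u'}]=e^{2\lambda uu'}$. The squared $L^2$ distance between the two mixture likelihood ratios is therefore
$$\sum_{i>r}\frac{(2\lambda\alpha^2)^i}{i!}\big(\mathbb E_{\nu_1}t^i-\mathbb E_{\nu_0}t^i\big)^2\le4\sum_{i>r}4^{-i}.$$
So the total variation distance between the hypotheses is at most $2^{-r}\le n^{-2}$ for one coin, and at most $1/n$ for all the counts.

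The total count is $\mathrm{Poi}(2n\lambda)$ for every $\beta$, and it is at least $n\lambda$ with probability $1-o(1)$. On that event, we can simulate any $M\le n\lambda$ independent samples from $x_\beta$ by ordering the coin samples at random and mixing in auxiliary samples.

A policy on $M$ samples that agrees with $f_\tau$ would then distinguish the hypotheses with advantage $1/3-o(1)$. This contradicts the bound $1/n$. Hence $M>n\lambda=\Omega(T^{5/2}\log^2d/\log T)$. ∎
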